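# One Tanh Neuron Is Worth Θ(T) Flexible Transmitter Neurons on Sequences of Length T

Claude

*Autonomous unpublished manuscript*

## Abstract

The width that one recurrent network needs to simulate another may depend on two quantities, the size of the target and the sequence length $T$. Wu, Zhang, Jiang, and Zhou [1] proved a worst-case guarantee for the Flexible Transmitter network (FTNet): with the zReLU activation, it simulates every ReLU recurrent neural network (RNN) at a width that is independent of $T$. This paper determines how far the guarantee extends to smooth targets. We show that: i) uniform approximation of a single tanh neuron within error $\varepsilon$ takes width exactly $\Theta(T+\varepsilon^{-1/2})$; ii) width $\Omega(T)$ remains necessary for constant mean squared error on independent uniform inputs, for a fixed tanh RNN with two neurons and for every chaotic scalar tanh recurrence; iii) at any fixed accuracy, width $O(T)$ suffices for every fixed tanh RNN, GRU, and LSTM, with no contraction or fading-memory assumption. The lower bounds allow arbitrary real weights. The upper bound replaces the exponential dependence on $T$ in the classical construction.

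## 1 Introduction

The Flexible Transmitter neuron [2] has a complex-valued output, whose real part is emitted and whose imaginary part is kept as memory. Wu et al. [1] studied the approximation ability of the resulting network. They proved that a recurrent FTNet (R-FTNet) approximates every discrete-time open dynamical system on a finite horizon [1, Theorem 2]. They also asked whether a real-valued network can ever be much more efficient than FTNet. Their answer for recurrent networks is that a ReLU RNN with $H_{\mathrm R}$ neurons and $I$ inputs is reproduced by a zReLU R-FTNet with $2H_{\mathrm R}+I+1$ neurons [1, Theorem 6].

However, the standard recurrent models use tanh and sigmoid activations, and the guarantee does not cover them. For such targets, only the universal approximation theorem applies. Its proof approximates the transition map and then accumulates the errors over time. For the single neuron $h_t=\tanh(2h_{t-1}+x_t)$, this calls for one-step accuracy of order $2^{-T}$, and hence width of order $2^{T/2}$. The true cost could lie anywhere between constant and exponential in $T$.

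We prove that it is linear. Our contributions are as follows.

1. The worst-case guarantee fails for tanh RNNs. For every $I$, a tanh RNN with $I$ neurons and small integer weights forces width at least $I(T/28-1)$ for uniform error below $1/4$ (Theorem 1).
2. The failure persists on typical inputs, under the error criterion of the guarantee itself. Every chaotic scalar tanh recurrence forces width $\Omega(T)$ on independent uniform inputs, and two neurons suffice for chaos (Theorem 2).
3. Both lower bounds have the optimal order in $T$. Width $O(T)$ suffices for a class of systems that includes all tanh RNNs, GRUs, and LSTMs. Moreover, the costs of length and accuracy add rather than multiply (Theorem 3).

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 proves the lower bounds. Section 5 proves the matching upper bound. Section 6 concludes.

## 2 Related Works

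**Approximation of Dynamical Systems.** The finite-horizon universality of RNNs [3] and R-FTNets [1] follows from one-step approximation and error accumulation. Horizon-independent guarantees are known under stability or fading memory [4, 5]. Deep RNNs attain a width independent of the length by using many layers per time step [6], and approximation rates are available for Hölder targets [7]. A recent line of work lets a fixed RNN refine its answer on a static input [8]. Our work allows unstable targets and one layer per time step, and it gives matching bounds in $T$.

**Comparison of Activations.** Simulations between activation functions go back to DasGupta and Schnitger [9]; see [10] for recent bounds for sigmoid circuits on Boolean inputs. Zhang, Lu, and Zhao [11] prove that tanh networks approximate any ReLU network arbitrarily well with three times the width and twice the depth. Our lower bounds concern the reverse direction. They also imply that a tanh network with $2T$ neurons and fixed weights can require $\Omega(T^2)$ ReLU neurons at any depth.

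**Counting Linear Pieces.** Bounding the number of linear pieces is a standard method [12, 13]. It has been combined with curvature [14, 15] and with chaotic one-dimensional maps [16]. Along a line, a recurrent network of constant width can already have exponentially many pieces in $T$. Our work counts convex cells in the full input space and shows that $\mathrm e^{\Omega(T^2)}$ are needed. To our knowledge, neither this bound nor the matching construction was known.

**Techniques.** The midpoint argument in Theorem 1 is a fooling-set argument, similar to the hiding sets of [17]. Negative moments of the distance between two trajectories are a standard tool in random dynamics [18]. Theorem 3 borrows three ideas: computing leading digits first [19], updating exponentials by precomputed factors [20], and correcting a whole trajectory by Newton's method [21]. Our work arranges them so that the network keeps pace with the input using a constant number of neurons per past time step.

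## 3 Preliminary

Let $[T]=\{1,\dots,T\}$, and let $\bm x_t\in\mathbb R^I$ be the input at time $t$. Following [1], an R-FTNet of width $H\ge I+1$ computes
$$
\bm s_t+\bm r_t\mathrm i=\sigma\big((\mathbf W+\mathbf V\mathrm i)(\kappa(\bm x_t)+\bm r_{t-1}\mathrm i)\big),\qquad \hat y_t=\bm\alpha^\top\bm s_t,\qquad t\in[T].
$$
Here $\kappa(\bm x)=(\bm x;0;\dots;0;1)\in\mathbb R^H$, and $\bm s_t,\bm r_t\in\mathbb R^H$ are the stimulus and the receptor. The real parameters $\mathbf W,\mathbf V,\bm\alpha,\bm r_0$ are unrestricted and may depend on $T$. The activation is always zReLU as defined in [1], applied componentwise:
$$
\sigma(a+b\mathrm i)=(a+b\mathrm i)\,\mathbb I[ab\ge0].
$$

A discrete-time open dynamical system (DODS) is a recurrence
$$
\bm h_t=\varphi(\bm x_t,\bm h_{t-1})\in\mathbb R^d,\qquad y_t=\psi(\bm h_t)\in\mathbb R,
$$
with a fixed initial state $\bm h_0$ and inputs in a compact set $K$. A tanh RNN is the case where $\psi$ is linear and $\varphi$ is the componentwise tanh of an affine map.

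**Definition 1.** A network has *uniform error* at most $\varepsilon$ if $|\hat y_t-y_t|\le\varepsilon$ for all $t\in[T]$ and all inputs in $K^T$. It has *mean squared error* at most $\varepsilon$ under a distribution $\mathcal D$ on $K^T$ if $\mathbb E_{\mathcal D}\sum_{t=1}^T(\hat y_t-y_t)^2\le T\varepsilon$.

The second notion is the $(T\varepsilon,\mathcal D)$-approximation of [1].

## 4 Lower Bounds

We treat uniform error in Subsection 4.1 and mean squared error in Subsection 4.2.

### 4.1 Lower Bound for Uniform Error

**Theorem 1.** *Let $I\ge1$ and $K=[-1,1]^I$, and consider the tanh RNN with $I$ neurons*
$$
\bm h_t=\tanh(2\bm h_{t-1}+\bm x_t),\qquad \bm h_0=\bm 0,\qquad y_t=\bm 1^\top\bm h_t. \tag{1}
$$
*If an R-FTNet of width $H$ has uniform error at most $\varepsilon\in(0,1/4)$, then*
$$
H\ge I\,(T/28-1)\qquad\text{and}\qquad H\ge\varepsilon^{-1/2}/76 .
$$

Theorem 1 shows that no function of $H_{\mathrm R}$ and $I$ alone bounds the cost of simulating a tanh RNN, even at constant accuracy. Each neuron in Eq. (1) is bistable. The inputs that lead to its two stable states are separated by a curved hypersurface, which the network must follow with exponential precision in linearly many directions. The proof uses the following standard lemma.

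**Lemma 1.** *For an R-FTNet of width $H$, the space $\mathbb R^{IT}$ has a partition into at most $4^{HT}$ convex Borel sets, called cells, on each of which $\hat y_1,\dots,\hat y_T$ are affine.*

**Proof of Lemma 1.** The activation is real-linear on each of the convex sets $\{a\ge0,b\ge0\}$, $\{a\le0,b\le0\}\setminus\{0\}$, $\{a<0<b\}$, and $\{b<0<a\}$, which partition $\mathbb C$. Suppose that $\bm r_{t-1}$ is affine on a cell. Then so are the $H$ preactivations at time $t$. Taking preimages of the four sets splits the cell into at most $4^H$ convex sets on which $\bm s_t$ and $\bm r_t$ are affine. Induction on $t$ completes the proof. $\square$

**Proof of Theorem 1.** For the first inequality, we may assume $T\ge28$. We use the facts
$$
\tanh'\ge\tfrac12\ \text{ on }[0,\tfrac34],\qquad \tanh''\le-\tfrac25\ \text{ on }[\tfrac14,\tfrac12],\qquad \tanh(2g)\ge\min\{\tfrac32g,\tfrac12\}\ \text{ for }g\ge0. \tag{2}
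$$
The last one follows from concavity and $\tanh(2/3)>1/2$.

**Step 1.** We construct many inputs with $y_T=0$. Let $m=\lfloor T/2\rfloor$ and $\delta=\sqrt{10}\,(2/3)^{(T-m)/2}$. Let $G\subset[1/4,1/2]$ be a $\delta$-separated set with $|G|\ge1/(4\delta)$. Given $\bm p_1,\dots,\bm p_m\in G^I$, set $\bm p_t=\bm0$ for $t=0$ and for $t>m$, and define
$$
\bm x_t=\bm p_t-2\tanh\bm p_{t-1}\in[-1,1]^I .
$$
Then $\bm h_t=\tanh\bm p_t$ for all $t$, so $y_T=0$. This gives $|G|^{Im}$ different input sequences.

**Step 2.** We prove that $y_T\ge1/2$ at the midpoint of any two different such sequences. Fix one neuron. Let $p_t,p_t'$ be its preactivations on the two sequences, and let $\bar p_t=(p_t+p_t')/2$. Let $g_t$ be its state on the midpoint sequence minus $(\tanh p_t+\tanh p'_t)/2$. Then $g_0=0$ and
$$
g_t=\Big[\tanh(\bar p_t+2g_{t-1})-\tanh\bar p_t\Big]+\Big[\tanh\bar p_t-\frac{\tanh p_t+\tanh p_t'}2\Big].
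$$
The second bracket is nonnegative by concavity, so $g_t\ge0$ for all $t$. By Eq. (2), the first bracket is at least $\min\{g_{t-1},1/8\}$, and the second is at least $\delta^2/20$ whenever $p_t\ne p_t'$.

Some neuron has $p_t\ne p'_t$ for some $t\le m$. Since $\delta^2/20\le1/8$, this neuron satisfies $g_m\ge\delta^2/20$. For $t>m$, one has $g_t=\tanh(2g_{t-1})$, and therefore
$$
g_T\ge\min\big\{(3/2)^{T-m}\delta^2/20,\ 1/2\big\}=1/2 .
$$
The output $y_T$ at the midpoint is the sum of $g_T$ over all neurons, which proves the claim.

**Step 3.** We count cells. If two of the sequences shared a cell, then at their midpoint one would have $\hat y_T\le\varepsilon$ by affinity and $\hat y_T\ge1/2-\varepsilon$ by Step 2. This contradicts $\varepsilon<1/4$. Thus, $4^{HT}\ge(4\delta)^{-Im}$. Using $m(T-m)\ge(T^2-1)/4$ and $m\le T/2$, we obtain
$$
\frac HI\ge\frac{\ln(3/2)}{8\ln4}\Big(T-\frac1T\Big)-\frac{\ln(4\sqrt{10})}{2\ln4}\ge\frac T{28}-1 .
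$$

**Step 4.** We prove the second inequality, for any $T$. Let $\bm x_1=(x;0;\dots;0)$ with $x\in[1/4,1/2]$. The real and imaginary parts of the preactivations have at most $2H$ isolated zeros in total. Hence, $\hat y_1$ is affine on an open interval of length at least $1/(4(2H+1))\ge1/(12H)$. Comparing the midpoint of this interval with its ends and using Eq. (2) gives $2\varepsilon\ge(12H)^{-2}/20$, which completes the proof. $\square$

### 4.2 Lower Bound for Mean Squared Error

The inputs above are tuned to an unstable equilibrium. We now let $x_1,x_2,\dots$ be independent and uniform on $[-1,1]$, and we consider the *scalar tanh recurrence*
$$
p_t=h_{t-1}+x_t,\qquad y_t=h_t=f(p_t),\qquad f(p)=\sum_{j=1}^{H_{\mathrm R}}\alpha_j\tanh(w_jp+b_j). \tag{3}
$$
With $h_0=0$, this is a tanh RNN with $H_{\mathrm R}$ neurons and recurrent matrix $\bm w\bm\alpha^\top$.

**Definition 2.** The recurrence (3) is *chaotic* if there exist $R>0$ and $q\in\mathbb N^+$ such that $f$ maps $[-R-1,R+1]$ into $[-R,R]$ and
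$$
\lambda:=\inf_{|h_0|\le R}\mathbb E\ln\left|\frac{\partial h_q}{\partial h_0}\right|>0 .
$$

This condition asks for a positive Lyapunov exponent, uniformly in the initial state.

**Theorem 2.** *For every chaotic recurrence (3) with $h_0=0$, there exist $\varepsilon_1,c_1,T_1>0$ with the following property. For every $T\ge T_1$, any R-FTNet with mean squared error at most $\varepsilon_1$ under the uniform distribution on $[-1,1]^T$ has width at least $c_1T$. In particular, this holds for the two-neuron network given by*
$$
f(p)=4\tanh(100p)-150\tanh(p/100). \tag{4}
$$

Theorem 2 shows that [1, Theorem 6] becomes false when ReLU is replaced by tanh. Neither the target, the law of each input, nor the accuracy depends on $T$.

The proof uses the network only through Lemma 1. A feedforward ReLU network with $N$ neurons has at most $2^N$ convex cells, so the same proof gives $N=\Omega(T^2)$ at every depth.

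We will show that a typical cell contains a direction along which the state changes by a not too small amount at an early time. Chaos then amplifies this change, while the network does not see it.

We first record three anti-concentration estimates. A chaotic $f$ is analytic and nonconstant, and it has finite limits at infinity. Hence, it is neither affine nor periodic. Let $f[p,p']=\int_0^1f'(p+u(p'-p))\,\mathrm du$ be its divided difference. None of the functions
$$
F(x)=a_1+a_2f'(h+x),\qquad F(x)=f[h+x,h'+x],\qquad F(x)=f((R+1)x)-h \tag{5}
$$
vanishes identically, where $a_1^2+a_2^2=1$ and $h,h'\in[-R,R]$. By Lemma 5 in Appendix B and Jensen's inequality, there exist $s_0\in(0,1]$ and $M\ge1$ such that all these functions satisfy
$$
\mathbb E|F(x)|^{-s}\le M\qquad\text{for }0<s\le s_0, \tag{6}
$$
where $x$ is uniform on $[-1,1]$.

**Lemma 2.** *For a chaotic recurrence, there exist $s\in(0,s_0]$ and $\gamma,b,C>0$ with the following property. Any two trajectories that start at different points $h,h'\in[-R,R]$ and receive the same inputs satisfy, for all $n\ge1$,*
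$$
\Pr\Big[\sum_{t=1}^n(h_t-h_t')^2\le\gamma n\Big]\le C\,|h-h'|^{-s}\,\mathrm e^{-bn}.
$$

Lemma 2 says that two trajectories are exponentially unlikely to stay close on average, unless they start exponentially close.

**Proof of Lemma 2.** Let $Q(h,h')=\prod_{t=1}^q|f[p_t,p_t']|$. Then $|h_q-h_q'|=Q(h,h')\,|h-h'|$ and $Q(h,h)=|\partial h_q/\partial h_0|$. The variable $Q$ is bounded above, and successive conditioning in Eq. (6) gives $\mathbb EQ^{-s_0}\le M^q$. The inequality $\mathrm e^{-u}\le1-u+u^2\mathrm e^{|u|}$ therefore yields
$$
\mathbb E\,Q(h,h)^{-s}\le1-s\lambda+O(s^2),
$$
uniformly in $h$ and $s\le s_0/2$. Fix such an $s$ for which the right-hand side is less than $1$.

The variables $Q^{-s}$ are bounded in $L^2$ and almost surely continuous at each $(h,h')$, so $\mathbb EQ^{-s}$ is continuous in $(h,h')$. Thus, there exist $\theta\in(0,1)$ and $\gamma_0>0$ such that $\mathbb EQ^{-s}\le\theta$ whenever $|h-h'|\le\gamma_0$. In all cases, $\mathbb EQ^{-s}\le M^q$.

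Let $\Delta_j=|h_{jq}-h'_{jq}|$, and let $N_j$ count the indices $0\le i<j$ with $\Delta_i>\gamma_0$. Then $\Delta_j^{-s}\theta^{-(j-N_j)}M^{-qN_j}$ is a nonnegative supermartingale. Since $\Delta_j\le2R$, Markov's inequality gives
$$
\Pr[N_j\le\beta j]\le(2R/\Delta_0)^s\big(\theta^{1-\beta}M^{q\beta}\big)^j .
$$
Choose $\beta>0$ with $\theta^{1-\beta}M^{q\beta}<1$, and take $j=\lfloor n/q\rfloor$. If $N_j>\beta j$, then the sum in the lemma is at least $\gamma_0^2(\beta j-1)$. For large $n$, this exceeds $\gamma n$ with $\gamma=\beta\gamma_0^2/(2q)$. Enlarging $C$ covers the remaining $n$. $\square$

**Proof of Theorem 2.** Appendix A verifies that Eq. (4) is chaotic. For the general statement, take $s,\gamma,b$ from Lemma 2, and let $L\ge2$ bound $|f'|$ and $|f''|$ on $\mathbb R$. Choose $a\in(0,1/2)$ with $(\mathrm e^4L^2)^a\le\mathrm e^{b/4}$, and set
$$
m=\lfloor aT\rfloor,\qquad c=s_0/8,\qquad\varepsilon_1=\gamma/100 .
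$$
Let $\mu$ be the uniform distribution on $[-1,1]^T$. We write $\bm x=(x_1,\dots,x_T)$ and $\bm y=(y_1,\dots,y_T)$. All $o(1)$ terms tend to zero as $T\to\infty$, uniformly over networks.

**Step 1.** We make the prediction constant on each cell. Clip every $\hat y_t$ to $[-R,R]$ and round it to the nearest point of a fixed finite $\sqrt{\varepsilon_1}$-net of this interval. Call the result $\tilde y_t$. Then
$$
\mathbb E\|\bm y-\tilde{\bm y}\|_2^2\le4\varepsilon_1T. \tag{7}
$$
The level sets of the rounding map are intervals. By Lemma 1, $\tilde{\bm y}$ is therefore constant on each cell of a partition of the cube into $N\le4^{HT}\mathrm e^{O(T)}$ convex sets. It suffices to prove $N>\mathrm e^{cm^2}$ for large $T$. Suppose that $N\le\mathrm e^{cm^2}$.

**Step 2.** We find many chords in a typical cell. Call a cell $S$ *large* if $\mu(S)\ge\mathrm e^{-2cm^2}$. The other cells have total measure $o(1)$. For a large cell, let
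$$
\omega_k=\sup\{v_k:\bm v\in S-S,\ v_{k+1}=\dots=v_T=0\}\le2 .
$$
Lemma 6 in Appendix B gives $\prod_{k=1}^T(\omega_k/2)\ge\mathrm e^{-2cm^2}$. Hence, at most $2cm\le m/4$ indices have $\omega_k<2\mathrm e^{-m}$.

For $m\ge4$, there is thus a set $\mathcal I_S\subset\{2,\dots,m\}$ of size at least $m/2$ with the following property. For each $k\in\mathcal I_S$, some $\bm v^{S,k}\in S-S$ vanishes after coordinate $k$ and has $k$-th coordinate at least $\mathrm e^{-m}$. Fix these vectors.

**Step 3.** We prove that many of the chords change the state. Fix a large cell $S$, and let $\bm x\sim\mu$ range over the whole cube. For $k\in\mathcal I_S$ and $\bm v=\bm v^{S,k}$, the directional derivative of $p_k$ is
$$
\partial_{\bm v}p_k=v_k+f'(h_{k-2}+x_{k-1})\,\partial_{\bm v}p_{k-1}.
$$
Here $h_{k-2}$ and $\partial_{\bm v}p_{k-1}$ depend only on $x_1,\dots,x_{k-2}$. The event $E_{S,k}=\{|\partial_{\bm v}p_k|\le\mathrm e^{-2m}\}$ is thus determined by $x_1,\dots,x_{k-1}$.

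The vector $(v_k,\partial_{\bm v}p_{k-1})$ has length at least $\mathrm e^{-m}$. Normalizing it and applying Eq. (6) to the first family in Eq. (5), we obtain
$$
\Pr[E_{S,k}\mid x_1,\dots,x_{k-2}]\le M\mathrm e^{-s_0m}.
$$
For large $m$, successive conditioning shows that at least $m/4$ of the events $E_{S,k}$ occur with probability at most $2^m(M\mathrm e^{-s_0m})^{m/4}$. This bound remains $o(1)$ after summing over all cells, since $c=s_0/8$. Therefore, with probability $1-o(1)$, the cell $S$ containing $\bm x$ is large and $E_{S,k}$ fails for at least half of the indices $k\in\mathcal I_S$.

**Step 4.** We perturb the input inside its cell. Let $\tau_0=\mathrm e^{-2m}L^{-2m}/8$, and draw $\bm x\sim\mu$. If its cell $S$ is large, draw $k$ uniformly from $\mathcal I_S$ and $\tau$ uniformly from $[0,\tau_0]$, so that $\bm x,k,\tau$ are independent given $S$. Put
$$
\bm x'=\bm x+\tau\bm v,\qquad\bm v=\bm v^{S,k}.
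$$
Let $\mathcal A$ be the event that $S$ is large, $E_{S,k}$ fails, and $\bm x'\in S$. By Lemma 6, $\bm x'$ leaves $S$ with probability at most $T\tau_0=o(1)$. Hence, $\Pr[\mathcal A]\ge1/2-o(1)$.

Since $\|\bm v\|_\infty\le2$, induction on $t$ gives $|\partial_{\bm v}p_t|\le2(L^t-1)$ and $|\partial^2_{\bm v}p_t|\le4L^{2t}$ everywhere. If $E_{S,k}$ fails, then the derivative of $u\mapsto p_k(\bm x+u\bm v)$ has modulus at least $\mathrm e^{-2m}/2$ on $[0,\tau_0]$. Conditionally on such $\bm x$ and $k$, the variable $p_k(\bm x')$ therefore has density at most
$$
2\mathrm e^{2m}/\tau_0=16(\mathrm e^4L^2)^m\le16\,\mathrm e^{bT/4}. \tag{8}
$$

**Step 5.** We prove that the perturbation changes the outputs. For $j\le m$ and $|p|\le R+1$, restart the recurrence from $h_j'=f(p)$ with the inputs $x_{j+1},\dots,x_T$. Let $B_j(\bm x)$ be the set of those $p$ for which $\sum_{t>j}(h_t-h_t')^2\le\gamma T/2$.

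These inputs are independent of $h_j$, and $T-j\ge T/2$. By Lemma 2, Fubini's theorem, and the third family in Eq. (5), the Lebesgue measure of $B_j(\bm x)$ satisfies
$$
\mathbb E|B_j(\bm x)|\le C\mathrm e^{-bT/2}\,\mathbb E\int_{-R-1}^{R+1}|f(p)-h_j|^{-s}\,\mathrm dp=O(\mathrm e^{-bT/2}).
$$
Together with Eq. (8), this gives
$$
\Pr\big[\mathcal A,\ p_k(\bm x')\in B_k(\bm x)\big]\le16\,\mathrm e^{bT/4}\sum_{j\le m}\mathbb E|B_j(\bm x)|=o(1).
$$
On $\mathcal A$, one has $|p_k(\bm x')|\le R+1$, and the two inputs agree after time $k$. Thus, for large $T$, with probability at least $1/3$ the event $\mathcal A$ holds and $\|\bm y(\bm x)-\bm y(\bm x')\|_2^2>\gamma T/2$.

**Step 6.** We derive a contradiction. Let $e(\bm x)=\|\bm y(\bm x)-\tilde{\bm y}(\bm x)\|_2^2$. On $\mathcal A$, one has $\tilde{\bm y}(\bm x)=\tilde{\bm y}(\bm x')$, so Step 5 gives
$$
\gamma T/6\le2\,\mathbb E[\mathbb I_{\mathcal A}\,e(\bm x)]+2\,\mathbb E[\mathbb I_{\mathcal A}\,e(\bm x')].
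$$
For fixed $S,k,\tau$, the map $\bm x\mapsto\bm x'$ on $\mathcal A$ translates a subset of $S$ into $S$. Averaging over $k,\tau$ and summing over $S$ shows that $\mathbb E[\mathbb I_{\mathcal A}e(\bm x')]\le\mathbb Ee(\bm x)$. By Eq. (7), we obtain $\gamma/6\le16\varepsilon_1=0.16\gamma$. This contradiction completes the proof. $\square$

## 5 Upper Bound

This section shows that linear width suffices. An *exponential polynomial* on $\mathbb R^n$ is a finite sum of functions $\mathrm{Re}[g(\bm w)\mathrm e^{\bm\lambda^\top\bm w}]$, where $g$ is a complex polynomial and $\bm\lambda\in\mathbb C^n$. In this section, $\|\cdot\|$ denotes the maximum norm or its induced matrix norm.

**Definition 3.** A DODS is *elementary* if: i) $\varphi$ and $\psi$ are continuously differentiable; ii) the set of states reachable from $\bm h_0$ is bounded; iii) there is a map $P:\mathbb R^I\times\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, whose components are exponential polynomials, such that for all $\bm x\in K$ and $\bm h\in\mathbb R^d$,
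$$
P(\bm x,\bm h,\varphi(\bm x,\bm h))=\bm0\quad\text{and}\quad\mathbf B(\bm x,\bm h):=\partial_3P(\bm x,\bm h,\varphi(\bm x,\bm h))\ \text{is invertible}.
$$
Here $\partial_3$ is the Jacobian with respect to the third argument.

Every tanh RNN is elementary, since $h'=\tanh p$ is equivalent to $h'(\mathrm e^{2p}+1)-\mathrm e^{2p}+1=0$. For a GRU or LSTM, we append all intermediate values of one step to the state. Each of them is an affine function, product, tanh, or sigmoid of earlier values, so $\mathbf B$ is triangular with a positive diagonal. Their states are bounded; for the LSTM cell, this holds because the forget gates stay bounded away from $1$.

Let $\Omega$ be the closure of the reachable set, including $\bm h_0$, and let $\Omega_1$ be its closed $1$-neighborhood. Let $N(\eta)$ be the least width of a one-hidden-layer ReLU network that approximates $(\varphi,\psi\circ\varphi)$ within $\eta$ on $K\times\Omega_1$. This one-step cost does not depend on $T$. It is finite, because such networks are uniformly dense among continuous functions on a compact set [22]. For a tanh RNN, linear interpolation of tanh gives $N(\eta)=O(\eta^{-1/2})$.

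**Theorem 3.** *For every elementary DODS, there exists $C>0$ with the following property. For all $T\ge1$ and $\varepsilon\in(0,1]$, some R-FTNet of width at most*
$$
C\big(T+\varepsilon^{-1/2}+N(\varepsilon/C)\big)
$$
*has uniform error at most $\varepsilon$. In particular, width $O(T+\varepsilon^{-1/2})$ suffices for every fixed tanh RNN.*

Theorem 3 matches Theorem 2 in $T$. For the single neuron in Theorem 1, it matches the lower bound in $T$ and $\varepsilon$ simultaneously.

The construction uses the fact that a state is needed with high precision only long after it occurs. The network therefore stores the past trajectory and keeps refining it, gaining a constant number of digits of every past state per time step.

We describe the network in terms of gates. A *gate* is a function $u\,\mathbb I[v\ge0]$, where $u$ and $v$ are affine in its inputs. Constants, copies, and ReLUs are gates. A *layer* is a list of gates, and it *computes* every affine combination of them. We need two lemmas.

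**Lemma 3.** *Let $\bm g_t=\mathcal L(\bm x_t,\bm g_{t-1})$, where $\mathcal L$ is a layer of $G$ gates and $\bm g_0$ is fixed. Let $\hat y_t$ be a fixed linear function of $\bm g_t$. Then an R-FTNet of width $4G+I+1$ has the same outputs on $K^T$.*

**Proof of Lemma 3.** As in [1], give the first $I$ neurons and the last neuron zero weights and zero initial receptors. Then $\kappa(\bm x_t)$ and $\bm r_{t-1}$ have disjoint supports. The real and imaginary parts of every other preactivation can thus be chosen as two arbitrary affine functions of $\bm x_t$ and the remaining receptors.

On $K^T$, all the values $u$ satisfy $|u|<U$ for some $U$. For each gate, use four neurons with preactivations
$$
v+(u+U)\mathrm i,\qquad v+U\mathrm i,\qquad(u+U)+v\mathrm i,\qquad U+v\mathrm i .
$$
The difference of the first two receptors is $u\,\mathbb I[v\ge0]$, and so is the difference of the last two stimuli. The former feeds the next step, and the latter feeds the output. Choosing $\bm r_0$ to represent $\bm g_0$ completes the proof. $\square$

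**Lemma 4.** *Let the components of $P:\mathbb R^n\to\mathbb R^d$ be exponential polynomials. There is a finite vector $\Phi(\bm a)$ of functions, which includes $\bm a$ and $P(\bm a)$, with the following property. For any $\eta>0$ and $\Lambda\ge1$, there are $2n$ layers of $O(\sqrt\Lambda)$ gates that map every pair $(\bm w,\Phi(\bm a))$ with $\|\bm w-\bm a\|\le\Lambda\eta$ to a pair $(\bm w,\Phi(\bm a'))$ with $\|\bm w-\bm a'\|\le\eta$. The implied constant depends only on $P$.*

Lemma 4 moves an *anchor* $\bm a$, at which $P$ is known exactly, towards $\bm w$. The cost depends on the gain in precision but not on the precision already reached.

**Proof of Lemma 4.** The translates of an exponential polynomial span a finite-dimensional space. Extend the coordinate functions and the components of $P$ to a finite spanning list $\Phi$ of the space generated by all their translates. For every $\bm\Delta\in\mathbb R^n$, there is then a constant matrix $\mathbf M_{\bm\Delta}$ with $\Phi(\bm a+\bm\Delta)=\mathbf M_{\bm\Delta}\Phi(\bm a)$ for all $\bm a$.

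Let $A=\lceil\sqrt\Lambda\rceil$, and suppose that $|w_i-a_i|\le A\xi$ for some coordinate $i$ and some $\xi>0$. Let $\bm\Delta$ be $\xi$ times the $i$-th unit vector, and let $j=\lfloor(w_i-a_i)/\xi\rfloor$. Telescoping gives
$$
\Phi(\bm a+j\bm\Delta)=\mathbf M_{-A\bm\Delta}\Phi(\bm a)+\sum_{l=1-A}^{A}\big(\mathbf M_{l\bm\Delta}-\mathbf M_{(l-1)\bm\Delta}\big)\Phi(\bm a)\,\mathbb I[w_i-a_i-l\xi\ge0].
$$
This is one layer of $O(A)$ gates, and it reduces the distance in coordinate $i$ to at most $\xi$. Apply it to each coordinate, first with $\xi=A\eta$ and then with $\xi=\eta$, while copying $\bm w$. $\square$

**Proof of Theorem 3.** We construct a subroutine, called a *round*, which reads $\ell$ new inputs in $\ell$ layers and refines the whole stored trajectory. We then run $\ell$ staggered rounds in parallel.

**Step 1.** We extend the trajectory to negative times. Add an input coordinate $\beta$, and replace $K$ by $(\{1\}\times K)\cup\{(0,\bm0)\}$. Replace $\varphi$ and $P(\bm x,\bm h,\bm h')$ by
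$$
\beta\varphi+(1-\beta)\bm h_0\qquad\text{and}\qquad\beta P+(1-\beta)(\bm h'-\bm h_0).
$$
The new system is elementary with the same $\Omega$. Its cost $N(\eta)$ grows by at most one: a large multiple of $1-\beta$ switches off all the old ReLUs, and one new ReLU carries $\beta$. At positive times, $\beta=1$ can be absorbed into the biases.

We may therefore assume that some $\bm x_*\in K$ satisfies $\varphi(\bm x_*,\bm h_0)=\bm h_0$. Set $\bm x_s=\bm x_*$ and $\bm h_s=\bm h_0$ for $s\le0$. Let $\bm z_s=(\bm x_s,\bm h_{s-1},\bm h_s)\in\mathbb R^n$, so that $P(\bm z_s)=\bm0$ for all $s$.

**Step 2.** We fix the constants. Let $\mathbf J=\partial_{\bm h}\varphi$. Choose $L\ge1$ that bounds $\|\mathbf J\|$ and $\|\mathbf B^{-1}\|$ on $K\times\Omega$. Enlarge $L$ so that, for arguments within distance $3$ of $K$ and $\Omega$, the maps $\varphi$, $\psi\circ\varphi$, and $P$ are $L$-Lipschitz, and the first-order Taylor remainder of $P$ for an increment $\bm\Delta$ is at most $L\|\bm\Delta\|^2$. Set
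$$
\ell=2n+1,\qquad m=\ell+1,\qquad\theta=\frac1{4L^m},\qquad\zeta=\frac{\theta^\ell}{16L^2}.
$$

Define $\Gamma(\bm h,\bm\xi_{1:m},\bm\rho_{1:m})=\bm e^{(m)}$, where $\bm h^{(0)}=\bm h$, $\bm e^{(0)}=\bm0$, and
$$
\bm h^{(j)}=\varphi(\bm\xi_j,\bm h^{(j-1)}),\qquad\bm e^{(j)}=\mathbf J(\bm\xi_j,\bm h^{(j-1)})\,\bm e^{(j-1)}+\mathbf B(\bm\xi_j,\bm h^{(j-1)})^{-1}\bm\rho_j .
$$
The map $\Gamma$ is continuous, and it is linear in $\bm\rho_{1:m}$. By [22], there is a one-hidden-layer ReLU network $\widehat\Gamma$ within $\theta^\ell/4$ of $\Gamma$ on the compact set $\Omega_1\times K^m\times[-2L,2L]^{dm}$. Choose $\varepsilon_0\in(0,\zeta\theta^\ell]$ such that, on this set, moving $\bm h$ by at most $\varepsilon_0$ changes $\Gamma$ by at most $\theta^\ell/4$.

All these choices depend only on the system. It suffices to achieve error $2L\varepsilon$ for every $\varepsilon\le\varepsilon_0$, since we can then rescale $\varepsilon$. Let $(\widehat\varphi,\widehat\psi)$ be a ReLU network of width $N(\zeta\varepsilon)$ that approximates $(\varphi,\psi\circ\varphi)$ within $\zeta\varepsilon$ on $K\times\Omega_1$.

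**Step 3.** We state the invariant. Fix a time $t$ and write $\delta_s=\varepsilon\theta^{t-s}$. A *record at time $t$* consists of entries $(\bm x_s,\bm u_s,\Phi(\bm a_s))$, one for each $s\le t$, such that
$$
\|\bm u_s-\bm h_s\|\le\delta_s\quad\text{for }s\le t, \tag{9}
$$
$$
\|\bm a_s-\bm z_s\|\le2\theta^{-\ell}\delta_s\quad\text{for }s\le t-\ell,\qquad\bm a_s=\bm0\quad\text{for }t-\ell<s\le t. \tag{10}
$$
A round turns a record at time $t$ into a record at time $t+\ell$. Its $j$-th layer reads $\bm x_{t+j}$ and the preceding layer. Any value needed later is copied forward. We write $\bm w_s=(\bm x_s,\bm u_{s-1},\bm u_s)$.

**Step 4.** We compute an approximate residual $\bm\rho_s$ for every $s\le t+\ell$.

For $s\le t$, the first $\ell-1$ layers use Lemma 4 to move $\bm a_s$ to an anchor $\bm a_s'$ with $\|\bm a_s'-\bm w_s\|\le\zeta\delta_s$. Since $\|\bm w_s-\bm z_s\|\le\delta_s$, the constant $\Lambda=3\theta^{-\ell}/\zeta$ suffices for $s\le t-\ell$. For the $\ell$ newest entries, $\Lambda=O(1/\varepsilon)$ suffices. Put $\bm\rho_s=P(\bm a_s')$, which is part of $\Phi(\bm a_s')$. Note that $\|\bm a_s'-\bm z_s\|\le2\delta_s$. Together with $\bm a'_s=\bm0$ for $s>t$, this gives Eq. (10) at time $t+\ell$.

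For $t<s\le t+\ell$, layer $s-t$ computes $\bm u_s=\widehat\varphi(\bm x_s,\bm u_{s-1})$, and we put $\bm\rho_s=\bm0$. All $s\le t+\ell$ satisfy $\delta_s\le\varepsilon\theta^{-\ell}\le\zeta$. By induction, $\bm u_{s-1}\in\Omega_1$ and
$$
\|\bm u_s-\bm h_s\|\le L\delta_{s-1}+\zeta\varepsilon\le2L\delta_{s-1}\le\delta_s .
$$
Moreover, $\|P(\bm w_s)\|\le L\zeta\varepsilon\le L\zeta\delta_s$, because $P$ vanishes on the graph of $\varphi$.

Let $\bm e_s=\bm u_s-\bm h_s$. Combining the two cases, for every $s\le t+\ell$ one has
$$
\|\bm e_s\|\le\delta_s\le\zeta,\qquad\|\bm\rho_s-P(\bm w_s)\|\le L\zeta\delta_s,\qquad\|\bm\rho_s\|\le2L\delta_s. \tag{11}
$$

**Step 5.** We correct all the estimates in the last layer. Let $\mathbf J_s$ and $\mathbf B_s$ be the values of $\mathbf J$ and $\mathbf B$ at $(\bm x_s,\bm h_{s-1})$. Differentiating the identity in Definition 3 with respect to $\bm h$ gives $\partial_2P(\bm z_s)=-\mathbf B_s\mathbf J_s$. Taylor expansion at $\bm z_s$ thus yields
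$$
\|P(\bm w_s)-\mathbf B_s(\bm e_s-\mathbf J_s\bm e_{s-1})\|\le L\delta_s^2 .
$$
By Eq. (11), it follows that
$$
\|\bm e_s-\mathbf J_s\bm e_{s-1}-\mathbf B_s^{-1}\bm\rho_s\|\le2L^2\zeta\delta_s .
$$
We unroll this relation $m$ times. Using $\delta_{s-j}=\theta^j\delta_s$ and $L\theta\le1/2$, we obtain
$$
\big\|\bm e_s-\Gamma(\bm h_{s-m},\bm x_{s-m+1:s},\bm\rho_{s-m+1:s})\big\|\le\Big((L\theta)^m+2L^2\zeta\sum_{j\ge0}(L\theta)^j\Big)\delta_s\le\frac{\theta^\ell}2\,\delta_s. \tag{12}
$$
The choice $m=\ell+1$ matters here: the correction must look back over more steps than a round takes.

For every $s\le t+\ell$, layer $\ell$ computes
$$
\bm u_s'=\bm u_s-\delta_s\,\widehat\Gamma\big(\bm u_{s-m},\ \bm x_{s-m+1:s},\ \bm\rho_{s-m+1:s}/\delta_s\big).
$$
Each argument of $\widehat\Gamma$ is a constant, a value from layer $\ell-1$, or the current input $\bm x_{t+\ell}$. In particular, no argument involves $\bm u_{t+\ell}$, which is computed in parallel.

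By Eq. (11), the arguments lie in the compact set of Step 2, and $\|\bm u_{s-m}-\bm h_{s-m}\|\le\varepsilon_0$ since $s-m<t$. Replacing $\bm h_{s-m}$ by $\bm u_{s-m}$ and $\Gamma$ by $\widehat\Gamma$ therefore adds at most $\theta^\ell\delta_s/2$ to Eq. (12). Hence,
$$
\|\bm u_s'-\bm h_s\|\le\theta^\ell\delta_s=\varepsilon\theta^{t+\ell-s},
$$
which is Eq. (9) at time $t+\ell$.

**Step 6.** We assemble the network. Assume $T\ge\ell$ without loss of generality. At a time $t\le T$, an entry of age $t-s\ge T$ has $s\le0$. It can be replaced by the constant $(\bm x_*,\bm h_0,\Phi(\bm z_0))$, which satisfies Eqs. (9) and (10). Thus, only $T$ entries need to be stored and updated.

The first layer of a round also computes the output $\hat y_{t+1}=\widehat\psi(\bm x_{t+1},\bm u_t)$. Its error is at most $L\varepsilon+\zeta\varepsilon\le2L\varepsilon$.

A round uses $O(1)$ gates per entry, $O(\varepsilon^{-1/2})$ gates for the newest anchors, and $O(N(\zeta\varepsilon))$ gates for $\widehat\varphi$ and $\widehat\psi$. Its weights depend on $s$ and $t$ only through the age $t-s$. If the entries are indexed by age, all rounds therefore have the same weights.

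Place the $\ell$ layers side by side as the blocks of a single layer $\mathcal L$. Block $j>1$ reads the current input and the previous value of block $j-1$. Block $1$ reads the current input and the previous value of block $\ell$. At time $t$, block $j$ then holds layer $j$ of the round that started at time $t-j$.

To initialize block $j$, take any record at time $-j$ and run the first $j$ layers on the input $\bm x_*$. By induction, block $\ell$ holds a record at every time $0\le t\le T$, so every output has error at most $2L\varepsilon$. The layer $\mathcal L$ has $O(T+\varepsilon^{-1/2}+N(\zeta\varepsilon))$ gates, and Lemma 3 completes the proof. $\square$

**Table 1.** Width of a zReLU R-FTNet on sequences of length $T$.

| Target | Error | Width |
|---|---|---|
| ReLU RNN with $H_{\mathrm R}$ neurons [1] | Zero | At most $2H_{\mathrm R}+I+1$ |
| One tanh neuron, Eq. (1) | Uniform, $\varepsilon<1/4$ | $\Theta(T+\varepsilon^{-1/2})$ |
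| Chaotic scalar tanh recurrence, such as Eq. (4) | Mean squared, small constant | $\Theta(T)$ |
| Any fixed tanh RNN, GRU, or LSTM | Uniform, constant | $O(T)$ |

Table 1 compares the results with the guarantee of [1]. The linear cost comes from the piecewise affine activation, not from the FT architecture. With the activation $\tanh a+\mathrm i\tanh b$, setting both parts of each preactivation equal copies any tanh RNN at width $H_{\mathrm R}+I+1$.

## 6 Conclusion and Prospect

This work determines how the sequence length affects the worst-case guarantee of FTNet. Firstly, the length-independent simulation of ReLU RNNs does not extend even to one tanh neuron. Secondly, for chaotic scalar recurrences, the obstruction remains on independent uniform inputs. Thirdly, the cost of the length is at most an additive linear term for the standard smooth recurrent models.

Two questions remain. The constant in Theorem 3 depends on the target, and we have not bounded it polynomially in the number of target neurons. It would be interesting to know whether the product $H_{\mathrm R}T$ from Theorem 1 is the right leading term for targets with bounded weight norms. The construction also uses exact real arithmetic and weights that are exponential in $T$, so the optimal width under bounded weights or limited precision is open.

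## Appendix A. Proof That Eq. (4) Is Chaotic

We take $R=4$ and $q=1$. The function $f$ is odd, and $4\tanh(100p)-3p/2\le f(p)\le4$ for $p\ge0$. The lower bound is at least $-3$ on $[0,2]$ and at least $4\tanh200-7.5>-4$ on $[2,5]$. Hence, $f$ maps $[-5,5]$ into $[-4,4]$.

Write $f'=g_1-g_2$, where $g_1(p)=400\,\mathrm{sech}^2(100p)$ and $g_2(p)=1.5\,\mathrm{sech}^2(p/100)$. On $[-5,5]$, one has $1.49\le g_2\le1.5$ and $|g_2'|\le0.03$. For $0.1\le|p|\le5$, one has $g_1\le1600\,\mathrm e^{-20}<0.01$, and thus $|f'|\ge1.4$.

Within $[-5,5]$, the inequality $|f'|\le1$ can hold only on the two intervals where $0.49\le g_1\le2.5$. On these intervals, $|\tanh(100p)|\ge0.99$, so
$$
|f''|\ge200\cdot0.99\cdot0.49-0.03>90 .
$$
For $\eta\le1$, the set $\{|p|\le5:|f'(p)|\le\eta\}$ therefore has measure at most $4\eta/90$. Consequently, the negative part of $\ln|f'|$ has integral at most $4/90$ over $[-5,5]$. For every $|h_0|\le4$, we conclude that
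$$
\mathbb E\ln|f'(h_0+x_1)|\ge\tfrac12\big(1.8\ln1.4-4/90\big)>1/4 .\qquad\square
$$

## Appendix B. Useful Lemmas

**Lemma 5.** *Let $\Theta$ be a compact metric space, and let $F:\Theta\times\mathbb R\to\mathbb R$. Suppose that all derivatives $\partial_x^jF$, $j\ge0$, are jointly continuous, and that each $F(\vartheta,\cdot)$ is analytic and not identically zero. Then there exists $s>0$ with*
$$
\sup_{\vartheta\in\Theta}\int_{-1}^1|F(\vartheta,x)|^{-s}\,\mathrm dx<\infty .
$$

**Proof.** We use the classical sublevel set estimate [23, Section 2]: if a smooth $g$ satisfies $|g^{(j)}|\ge\beta>0$ on an interval, with $j\ge1$, then the part of that interval where $|g|\le\eta$ has measure at most $C_j(\eta/\beta)^{1/j}$.

At each point of $\Theta\times[-1,1]$, some derivative $\partial_x^jF$ is nonzero. It stays bounded away from zero on the product of a neighborhood in $\Theta$ and an interval. Take a finite cover by such products, and let $j_0\ge1$ bound the orders that occur. For all sufficiently small $\eta$, the set $\{|x|\le1:|F(\vartheta,x)|\le\eta\}$ then has measure $O(\eta^{1/j_0})$, uniformly in $\vartheta$. Any $s<1/j_0$ proves the lemma. $\square$

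**Lemma 6.** *Let $S\subset\mathbb R^T$ be a nonempty bounded convex Borel set, and let $\omega_k=\sup\{v_k:\bm v\in S-S,\ v_{k+1}=\dots=v_T=0\}$. Then $\mathrm{vol}(S)\le\prod_{k=1}^T\omega_k$. Moreover, for all $\bm v\in S-S$ and $\tau\in[0,1]$,*
$$
\mathrm{vol}\{\bm x\in S:\bm x+\tau\bm v\in S\}\ge(1-\tau)^T\,\mathrm{vol}(S).
$$

**Proof.** Consider a section of $S$ obtained by fixing the coordinates after $k$. Its projection onto the $k$-th axis is an interval of length at most $\omega_k$. By Fubini's theorem and induction on $k$, its $k$-dimensional volume is at most $\omega_1\cdots\omega_k$. Taking $k=T$ proves the first claim.

For the second claim, write $\bm v=\bm b-\bm a$ with $\bm a,\bm b\in S$. The set $(1-\tau)S+\tau\bm a$ has volume $(1-\tau)^T\mathrm{vol}(S)$. By convexity, both this set and its translate by $\tau\bm v$ lie in $S$. $\square$
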